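\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathrm{C}^0}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\xc}[1]{\vspace{.1cm}\par\noindent{\em #1} }

\title{Sparse Linear Ensemble Systems and\\ Structural Controllability of Integrated Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
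We study sparse multi-input linear ensembles over compact parameterization spaces, with linear outputs, possibly infinite-dimensional, that integrate over part of the parameter. For a nonatomic measure of integration, we give a min--max formula for the codimension of the closure of the reachable outputs, and show that a generic continuous ensemble attains it. For Euclidean parameters and a kernel that is real-analytic in one scalar variable of integration, a real-analytic ensemble attains it. In particular, there are single-input real-analytic ensembles with any number of parameters whose average over just one parameter is approximately controllable, uniformly in the others. For ensembles that are rational on a cube with Lebesgue measure, this is impossible once two or more parameters are retained.
\end{abstract}

\section{Introduction}
This paper determines which integrated outputs of a linear ensemble system a sparsity pattern allows one to control. The individual systems share a common input and a common pattern. An integrated output is obtained by integrating their states, against a kernel, over some or all of the parameters. The formal setting is in Subsection~\ref{ssec:formulation}.

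Over a closed interval, the patterns that permit control of the entire ensemble are the accessible ones whose state-nodes can be covered by disjoint cycles~\cite{ChenSparse}. Higher dimensions are different. Chen~\cite{ChenIssues} proved that no real-analytic linear ensemble is $\mathrm{L}^p$-controllable, $2\le p\le\infty$, if its parameterization space contains an open set of dimension at least two; see~\cite{DLJ} for related obstructions. In response, Chen and Gharesifard~\cite{CG} proposed to look for the characteristics of an ensemble that remain controllable, and to formulate them as integrated outputs.

The structural theory has since been developed for one such output, the state-average of Zuazua~\cite{Zuazua}. The problem was posed in~\cite{GC}. It was solved for a single input in~\cite{CG}, where the criterion is that an acyclic subgraph, the \emph{core}, has a spanning path. Neshaei Moghaddam, Chen, and Gharesifard~\cite{NCG} solved the multi-input case with a matching condition on the core. The average, however, consists of only $n$ numbers. These results do not say how much of a multidimensional ensemble must be averaged away before it becomes controllable. We show that one parameter suffices. Our contributions are the following.

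\begin{enumerate}
\item For every pattern, every compact parameterization space, and every linear integrated output taken with respect to a nonatomic measure, Theorem~\ref{thm:main} gives the least possible codimension of the closure of the reachable outputs. A generic continuous pair attains it. This yields a necessary and sufficient condition for structural controllability of the output, which for the average reduces to the conditions of~\cite{CG,NCG}.
\item If the parameters are Euclidean and the kernel is real-analytic in a scalar variable of integration, Theorem~\ref{thm:analytic} attains the same value with a real-analytic pair, that is, within the class to which the negative result of~\cite{ChenIssues} applies. If every state-node is a successor of an accessible cycle, one explicit pair controls all outputs that have dense range and a kernel analytic on a given interval.
\item Theorem~\ref{thm:rational} exhibits an obstruction that survives averaging. On cubes with Lebesgue measure, suppose that the pair is rational in the averaged parameters and smooth in the retained ones, of which there are at least two. Then all partial averages reachable from rest solve one linear partial differential equation. With one retained parameter, rational pairs suffice for every pattern allowed by Theorem~\ref{thm:main}.
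\end{enumerate}

Section~\ref{sec:main} states the problem and the results, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes.

\vspace{.1cm}
\noindent{\bf Notations.}
\xc{Graphs.} Digraphs may have self-loops. The length of a walk is its number of edges. A node is a \emph{successor} of a cycle if some walk, possibly of length zero, leads from the cycle to the node.

\xc{Miscellanies.} We let $\N=\{0,1,\ldots\}$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$. Spaces $\C$ of continuous functions carry the uniform norm. Cardinalities, dimensions, and codimensions take values in $\N\cup\{\infty\}$. A subset of a Banach space is \emph{residual} if it contains a countable intersection of open dense sets; such a subset is dense. A function on a compact subset of a Euclidean space is \emph{real-analytic} if it extends real-analytically to a neighborhood. We use the usual multi-index notation.

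\section{Problem Formulation and Main Results}\label{sec:main}
\subsection{Problem formulation}\label{ssec:formulation}
Let $\Theta$ and $S$ be nonempty compact metric spaces, and let $\mu$ be a Borel probability measure on $S$. The parameter is $\sigma=(\theta,s)\in\Sigma:=\Theta\times S$. The space $\Theta$ may be a single point. Consider the ensemble
\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
where $A:\Sigma\to\R^{n\times n}$ and $B=[b_1,\ldots,b_m]:\Sigma\to\R^{n\times m}$ are continuous and $u$ is locally integrable. The {\bf profile} $\chi(t):=x(t,\cdot)$ belongs to $X:=\C(\Sigma,\R^n)$.

\begin{Definition}
Let $Y$ be a separable real Banach space. An {\bf integrated output} is an operator $\cC:X\to Y$ of the form
$$
\cC\chi=\int_S K(s)\chi(\cdot,s)\,\rd\mu(s).
$$
Here the {\bf kernel} $K(s):\C(\Theta,\R^n)\to Y$ is bounded and linear, $s\mapsto K(s)\varphi$ is measurable for each $\varphi$, and $\|K(s)\|$ is dominated by an integrable function.
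\end{Definition}

Three examples will recur.
\begin{itemize}
\item The {\bf average}: $\Theta$ is a point, $Y=\R^n$, and $\cC\chi=\int\chi\,\rd\mu$.
\item The {\bf conditional average}: $Y=\C(\Theta,\R^n)$ and $(\cC\chi)(\theta)=\int_S\chi(\theta,s)\,\rd\mu(s)$. It records the mean state of every subpopulation $\{\theta\}\times S$.
\item The {\bf Gaussian local average} of width $\varepsilon>0$: $\Sigma$ is a box in $\R^{d+1}$, $S$ is its last factor with normalized Lebesgue measure, $Y=X$, and
$$(\cC\chi)(\sigma')=\int_\Sigma \exp(-\|\sigma'-\sigma\|^2/\varepsilon^2)\,\chi(\sigma)\,\rd\sigma.$$
\end{itemize}

\begin{Definition}
The pair $(A,B)$ is {\bf $\cC$-controllable} if, for all $\chi(0)\in X$, $y\in Y$, $T>0$, and $\epsilon>0$, some input yields $\|\cC\chi(T)-y\|<\epsilon$.
\end{Definition}

When $Y$ is finite-dimensional, the target can then be reached exactly. We call $c=(j,k)\in\{1,\ldots,m\}\times\N$ a {\bf label}. Its {\bf column} is
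$$C_c(A,B):=\cC(A^kb_j)\in Y.$$
Let $R(A,B)$ be the closed span of all columns. The next lemma is the standard rank condition (cf.~\cite{Triggiani,Zuazua}).

\begin{Lemma}\label{lem:kalman}
For each $T>0$, the closure of the set of outputs reachable at time $T$ from $\chi(0)=0$ is $R(A,B)$. Hence $(A,B)$ is $\cC$-controllable if and only if $R(A,B)=Y$.
\end{Lemma}

\begin{proof}
A functional $\eta\in Y^*$ annihilates the reachable outputs if and only if the entire functions $t\mapsto\eta\,\cC(\exp(At)b_j)$ vanish on $[0,T]$. This holds if and only if $\eta$ annihilates all columns. Now apply the Hahn--Banach theorem. A nonzero initial profile only translates the reachable set.
\end{proof}

A sparsity pattern is a digraph $G$ with state-nodes $V_\alpha=\{\alpha_1,\ldots,\alpha_n\}$ and control-nodes $\beta_1,\ldots,\beta_m$, the latter without in-neighbors. A pair is {\bf compliant} with $G$ if $A_{ij}\equiv0$ unless $\alpha_j\alpha_i$ is an edge, and $B_{ij}\equiv0$ unless $\beta_j\alpha_i$ is an edge. Let $\V(G)$ be the Banach space of continuous compliant pairs.

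\begin{Definition}
The digraph $G$ is {\bf structurally $\cC$-controllable} if $\V(G)$ contains a $\cC$-controllable pair.
\end{Definition}

\subsection{Main results}
For a label $c=(j,k)$, let $V(c)$ be the set of endpoints of walks of length $k+1$ starting at $\beta_j$. For $U\subseteq V_\alpha$, put
$$\Lambda(U):=\{c\mid V(c)\cap U\neq\varnothing\}.$$
A node or cycle is {\bf accessible} if it can be reached from a control-node. Let $V^+$ be the set of successors of accessible cycles, and let $V^*:=V_\alpha-V^+$. When all nodes are accessible, $V^*$ is the set of state-nodes of the core of~\cite{CG}.

A walk of length at least $n+1$ from a control-node repeats a state-node, so
\begin{equation}\label{eq:long}
V(j,k)\subseteq V^+\quad\mbox{for } k\ge n.
\end{equation}
Thus $|\Lambda(V^*)|\le mn$, whereas $\Lambda(\{\alpha_i\})$ is infinite for each $\alpha_i\in V^+$.

For $W\subseteq V_\alpha$, let $X_W$ be the space of profiles whose components outside $W$ vanish, and let $Y_W$ be the closure of $\cC X_W$. These spaces do not depend on the dynamics.

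\begin{Definition}
The {\bf defect} of $G$ with respect to $\cC$ is
$$
\delta(G,\cC):=\max_{U\subseteq V^*}\big(\codim Y_{V_\alpha-U}-|\Lambda(U)|\big)\in\N\cup\{\infty\}.
$$
\end{Definition}

\begin{Theorem}\label{thm:main}
Suppose that $\mu$ has no atoms. For every pattern $G$ and every integrated output $\cC$,
$$
\min_{(A,B)\in\V(G)}\codim R(A,B)=\delta(G,\cC).
$$
The pairs that attain the minimum and satisfy $R(A,B)\supseteq Y_{V^+}$ form a residual subset of $\V(G)$. In particular, $G$ is structurally $\cC$-controllable if and only if
\begin{equation}\label{eq:criterion}
\codim Y_{V_\alpha-U}\le|\Lambda(U)|\quad\mbox{for all } U\subseteq V^*.
\end{equation}
\end{Theorem}

Call $\cC$ \emph{node-wise} if $Y=Y_1\times\cdots\times Y_n$ and $\cC\chi=(\cC_1\chi_1,\ldots,\cC_n\chi_n)$, where each $\cC_i$ has dense range. The three examples above are node-wise. For the third, a measure annihilating the range has a Gaussian convolution that vanishes on a box, hence everywhere, so the measure is zero. For node-wise outputs, $\codim Y_{V_\alpha-U}=\sum_{\alpha_i\in U}\dim Y_i$, which gives the following.

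\begin{Corollary}\label{cor:nodewise}
Suppose that $\mu$ has no atoms and $\cC$ is node-wise. Then $G$ is structurally $\cC$-controllable if and only if $\sum_{\alpha_i\in U}\dim Y_i\le|\Lambda(U)|$ for all $U\subseteq V^*$. For the conditional average with $\Theta$ infinite, and for the Gaussian local average, the condition is $V^*=\varnothing$.
\end{Corollary}

For the average, the condition reads $|U|\le|\Lambda(U)|$. By Hall's theorem, this is accessibility together with the matching condition of~\cite[Theorem~3.7]{NCG}. The standing hypotheses differ somewhat: \cite{CG,NCG} work on manifolds, and allow noncompact spaces and some measures with atoms.

The next result concerns real-analytic pairs. It permits atoms.

\begin{Theorem}\label{thm:analytic}
Let $\Theta\subset\R^d$ be compact, let $S$ be a compact interval, and let $\mu$ have infinite support. Suppose that $K$ is real-analytic, in operator norm, on an open interval $J\supset S$. Then $\V(G)$ contains a real-analytic pair with $R(A,B)\supseteq Y_{V^+}$ and $\codim R(A,B)=\delta(G,\cC)$.

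If $V^*=\varnothing$, the pair can be chosen to depend only on $G$, $d$, $S$, and $J$. This one pair is $\cC$-controllable for every such output with dense range.
\end{Theorem}

\begin{Example}\label{ex:scalar}\normalfont
Let $1,\omega_1,\ldots,\omega_d$ be positive and linearly independent over $\mathbb{Q}$, and consider
$$
\dot x=s\,x+\exp(\theta_1s^{\omega_1}+\cdots+\theta_ds^{\omega_d})\,u,\qquad(\theta,s)\in[0,1]^d\times[1,2].
$$
For $d\ge1$, the profile is not $\mathrm{L}^2$-controllable~\cite{ChenIssues}. Yet, as shown in Subsection~\ref{ssec:analytic}, the scalar input steers $\int_1^2x(T,\theta,s)\,\rd s$ uniformly close to any continuous function of $\theta$. The Gaussian local average is also controllable, however small its width.
\end{Example}

\begin{Example}\normalfont
Let $G$ have the edges $\beta_1\alpha_1$, $\alpha_1\alpha_1$, $\alpha_1\alpha_2$, and $\alpha_1\alpha_3$. No individual system with this pattern is controllable~\cite{Lin}. Since $V^*=\varnothing$, condition~\eqref{eq:criterion} nevertheless holds for every output with dense range. So the hypotheses on $\mu$ cannot simply be dropped. For a single system, one is in the different setting of classical structural output controllability~\cite{MP}.
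\end{Example}

The transcendental dependence on $s$ in Example~\ref{ex:scalar} cannot be replaced by a rational one when $d\ge2$. On a product of cubes, call a pair {\bf rational in $s$} if each entry is a quotient of two polynomials in $s$ with coefficients in $\mathrm{C}^\infty(\Theta)$, the denominator having no zero in $\Sigma$. Call it {\bf rational} if these coefficients are polynomials in $\theta$.

\begin{Theorem}\label{thm:rational}
Let $\Theta=[0,1]^d$ and $S=[0,1]^r$ with $d,r\ge1$. Let $\mu$ be the Lebesgue measure and $\cC$ the conditional average.
\begin{enumerate}
\item If $d\ge2$, no pair that is rational in $s$ is $\cC$-controllable, even if the error is measured in $\mathrm{L}^1(\Theta)$.
\item If $d=1$, then $\V(G)$ contains a $\cC$-controllable rational pair if and only if $V^*=\varnothing$.
\end{enumerate}
\end{Theorem}

\section{Analyses and Proofs}\label{sec:proofs}
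Subsection~\ref{ssec:necessity} shows that the defect is a lower bound for the codimension.

\xc{Sketch of the remaining proofs.} To attain the bound, the infinitely many late columns must span a dense subspace of $Y_{V^+}$, and the finitely many early ones must have the largest possible rank modulo $Y_{V^+}$. In Subsection~\ref{ssec:perturbation}, we show that a small, rapidly oscillating perturbation makes any pair act like a mixture of finitely many constant pairs, for which finitely many columns can be moved independently. Theorem~\ref{thm:main} follows by a Baire argument in Subsection~\ref{ssec:generic}. For the explicit constructions, Subsection~\ref{ssec:reduced} passes to a subgraph whose walk counts are eventually periodic. A functional annihilating all columns then gives a vanishing series in powers of one variable, and distinct exponents force it to be zero (Subsections~\ref{ssec:analytic} and~\ref{ssec:one}). The obstruction in Subsection~\ref{ssec:pde} comes from a dimension count.

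\subsection{Proof of necessity}\label{ssec:necessity}
Nothing is assumed about $\mu$ in this subsection. The entry $(A^kB)_{ij}$ is a sum over the walks of length $k+1$ from $\beta_j$ to $\alpha_i$, each walk contributing the product of its edge weights. Therefore $C_c(A,B)\in Y_{V(c)}$.

\begin{Proposition}\label{prop:lower}
Every $(A,B)\in\V(G)$ satisfies $\codim R(A,B)\ge\delta(G,\cC)$.
\end{Proposition}

\begin{proof}
Let $U\subseteq V^*$. All columns with labels outside $\Lambda(U)$ lie in $Y_{V_\alpha-U}$. The sum of $Y_{V_\alpha-U}$ and the span of the other $|\Lambda(U)|$ columns is closed, so it contains $R(A,B)$.
\end{proof}

When the defect is finite, taking $U=V^*$ shows that $\bar Y:=Y/Y_{V^+}$ is finite-dimensional. Let $\pi:Y\to\bar Y$ be the quotient map. Since all subspaces of $\bar Y$ are closed,
\begin{equation}\label{eq:quotient}
\pi Y_W=\pi\cC X_W=\sum_{\alpha_i\in W}\pi Y_{\{\alpha_i\}}.
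\end{equation}

We use Rado's theorem~\cite{Rado} in its defect form~\cite{Perfect}: given subspaces $E_c$ of a finite-dimensional space, indexed by a finite set $\Lambda_0$, one can select one vector from each so that the span has dimension
$$\min_{\Lambda_1\subseteq\Lambda_0}\Big(\dim\sum_{c\in\Lambda_1}E_c+|\Lambda_0-\Lambda_1|\Big).$$

\begin{Lemma}\label{lem:rado}
If $\delta:=\delta(G,\cC)$ is finite, there are $\bar y_c\in\pi Y_{V(c)}$, for $c\in\Lambda(V^*)$, whose span has codimension at most $\delta$ in $\bar Y$.
\end{Lemma}

\begin{proof}
Take $\Lambda_0=\Lambda(V^*)$ and $E_c=\pi Y_{V(c)}$. Given $\Lambda_1\subseteq\Lambda_0$, let $U:=V^*-\bigcup_{c\in\Lambda_1}V(c)$. Then $\Lambda(U)\subseteq\Lambda_0-\Lambda_1$, and $\sum_{c\in\Lambda_1}E_c=\pi Y_{V_\alpha-U}$ by~\eqref{eq:quotient}. Since $Y_{V_\alpha-U}\supseteq Y_{V^+}$, the expression being minimized is at least
$$\dim\bar Y-\codim Y_{V_\alpha-U}+|\Lambda(U)|\ge\dim\bar Y-\delta.$$
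The lemma follows.
\end{proof}

\subsection{Perturbation of the columns}\label{ssec:perturbation}
In this subsection and the next, $\mu$ has no atoms. We begin with a version of the chattering principle of relaxed control~\cite{Warga}, with $s$ in the role of time.

\begin{Lemma}\label{lem:chatter}
There are continuous functions $\zeta_N:S\to[0,1]$ with the following property. For every $H\in\C(\Sigma\times[0,1],\R^n)$, the profiles
$$H_N(\theta,s):=H((\theta,s),\zeta_N(s))\quad\mbox{and}\quad\bar H(\sigma):=\int_0^1H(\sigma,\zeta)\,\rd\zeta$$
satisfy $\cC H_N\to\cC\bar H$ in $Y$.
\end{Lemma}

\begin{proof}
Partition $S$ into finitely many Borel sets of diameter less than $1/N$. As $\mu$ has no atoms, there is a Borel function $S\to[0,1]$ that is uniformly distributed on each cell of positive measure. By the theorems of Lusin and Tietze, it agrees with a continuous $\zeta_N:S\to[0,1]$ outside a set of measure less than $1/N$. For continuous $h:[0,1]\to\R$ and $g:S\to Y$, uniform continuity of $g$ gives
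$$
\int_S h(\zeta_N(s))\,g(s)\,\rd\mu\longrightarrow\int_0^1h\,\rd\zeta\int_Sg\,\rd\mu.
$$
By density, this holds for all $g\in\mathrm{L}^1(\mu;Y)$. Taking $g(s)=K(s)\chi(\cdot,s)$ proves the lemma for $H=\chi(\sigma)h(\zeta)$. Finite sums of such products are uniformly dense, and $\cC$ is bounded.
\end{proof}

A \emph{partition of unity of mesh $\kappa$} consists of points $\sigma_1,\ldots,\sigma_Q\in\Sigma$ and continuous functions $\psi_q\ge0$ with sum $1$, where $\psi_q$ vanishes outside the ball of radius $\kappa$ about $\sigma_q$. For $\chi\in X$, put $\chi^\psi:=\sum_q\psi_q\chi(\sigma_q)$. Then $\chi^\psi\to\chi$ uniformly as $\kappa\to0$. Define the finite-dimensional spaces
$$
F_c:=\spn\{\cC(\psi_qe_i)\mid 1\le q\le Q,\ \alpha_i\in V(c)\}.
$$

\begin{Proposition}\label{prop:perturb}
Let $Z=(A,B)\in\V(G)$ and $\rho>0$. Suppose that the mesh is so small that $\|Z(\sigma)-Z(\sigma_q)\|<\rho/2$ whenever $\psi_q(\sigma)>0$. For a finite set $\Lambda_0$ of labels, let $\cO$ be the closure in $Y^{\Lambda_0}$ of
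$$
\{(C_c(Z'))_{c\in\Lambda_0}\mid Z'\in\V(G),\ \|Z'-Z\|_\infty\le\rho\}.
$$
Then $\cO$ contains a nonempty open subset of $\prod_{c\in\Lambda_0}F_c$.
\end{Proposition}

\begin{proof}
Let $\mathcal Z$ be the space of constant pairs compliant with $G$. For $z=(A',B')\in\mathcal Z$ and $c=(j,k)$, put $M_c(z):=(A')^kb'_j\in\R^n$.

\xc{Part 1: Mixtures fill an open set.} Let $I:=\{(i,c)\mid c\in\Lambda_0,\ \alpha_i\in V(c)\}$, and let $M:\mathcal Z\to\R^I$ have coordinates $M_c(z)_i$. Each coordinate is a nonempty sum of monomials of positive degree, given by walks. The monomial of a walk determines its control-node and its length. It also determines the endpoint, which is the only node entered more often than it is left. Different coordinates thus share no monomial, and together with the constant $1$ they are linearly independent polynomials.

It follows that $M$ maps no open ball into an affine hyperplane. Hence the convex hull $\Omega_q$ of $\{M(z)\mid\|z-Z(\sigma_q)\|<\rho/2\}$ has nonempty interior in $\R^I$. The linear map
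$$
(t_1,\ldots,t_Q)\longmapsto\Big(\sum_{q}\sum_{\alpha_i\in V(c)}(t_q)_{i,c}\,\cC(\psi_qe_i)\Big)_{c\in\Lambda_0}
$$
is onto $\prod_cF_c$, so it is open. It suffices to show that it maps $\prod_q\Omega_q$ into $\cO$.

Write each $t_q\in\Omega_q$ as a finite convex combination of values of $M$ on the corresponding ball, and multiply the coefficients by $\psi_q$. This gives $z_1,\ldots,z_P\in\mathcal Z$ and continuous functions $a_p\ge0$ with sum $1$, such that $\|z_p-Z(\sigma)\|<\rho$ whenever $a_p(\sigma)>0$. The image of $(t_1,\ldots,t_Q)$ is
\begin{equation}\label{eq:mixture}
\Big(\cC\sum_{p=1}^Pa_pM_c(z_p)\Big)_{c\in\Lambda_0}.
\end{equation}

\xc{Part 2: Mixtures are limits of pairs.} Let $\tilde Z(\sigma,\zeta)$ be $1$-periodic in $\zeta$ and equal to $z_p$ when
$$a_1(\sigma)+\cdots+a_{p-1}(\sigma)\le\zeta<a_1(\sigma)+\cdots+a_p(\sigma).$$
For $0<\tau<1$, put $Z_\tau(\sigma,\zeta):=\tau^{-1}\int_\zeta^{\zeta+\tau}\tilde Z(\sigma,\zeta')\,\rd\zeta'$. This function is continuous and takes values in $\mathcal Z$. By convexity, it is within $\rho$ of $Z(\sigma)$. For each $\sigma$, it differs from $\tilde Z$ on a set of $\zeta\in[0,1]$ of measure at most $P\tau$. Therefore, uniformly on $\Sigma$,
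$$
\int_0^1M_c(Z_\tau(\sigma,\zeta))\,\rd\zeta\longrightarrow\sum_pa_p(\sigma)M_c(z_p)\quad\mbox{as }\tau\to0.
$$
The pairs $Z'(\theta,s):=Z_\tau((\theta,s),\zeta_N(s))$ belong to $\V(G)$ and are within $\rho$ of $Z$. Apply Lemma~\ref{lem:chatter} with $H=M_c\circ Z_\tau$. Letting first $N\to\infty$ and then $\tau\to0$, we find that~\eqref{eq:mixture} lies in $\cO$.
\end{proof}

\subsection{Proof that generic pairs attain the defect}\label{ssec:generic}
We use the following elementary fact. If a matrix depends linearly on a point of a finite-dimensional space and has rank at least $k$ somewhere, then it has rank at least $k$ on an open dense set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof has two parts.

\xc{Part 1: Generically, $R(A,B)\supseteq Y_{V^+}$.} Fix $\chi\in X_{V^+}$ and $\epsilon>0$. Consider the pairs for which some finite linear combination of columns is at distance less than $\epsilon$ from $\cC\chi$. They form an open set, because each column depends continuously on the pair.

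To show that this set is dense, fix $Z\in\V(G)$ and $\rho>0$. Choose a partition of unity as in Proposition~\ref{prop:perturb} with $\|\cC\chi^\psi-\cC\chi\|<\epsilon$. Then
$$\cC\chi^\psi\in F:=\spn\{\cC(\psi_qe_i)\mid 1\le q\le Q,\ \alpha_i\in V^+\}.$$
For $\alpha_i\in V^+$, the set $\Lambda(\{\alpha_i\})$ is infinite. We can thus choose pairwise distinct labels $c(q,i)\in\Lambda(\{\alpha_i\})$, all with $k\ge n$. Let $\Lambda_0$ be the set of these labels.

By~\eqref{eq:long}, $F_c\subseteq F$ for $c\in\Lambda_0$. The tuple with entry $\cC(\psi_qe_i)$ at $c(q,i)$ belongs to $\prod_cF_c$ and spans $F$. So the tuples spanning $F$ are dense in $\prod_cF_c$, and by Proposition~\ref{prop:perturb} one of them lies in $\cO$. Express $\cC\chi^\psi$ as a linear combination of its entries. For a suitable $Z'$ within $\rho$ of $Z$, the same combination of the columns of $Z'$ is at distance less than $\epsilon$ from $\cC\chi$. This proves density.

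Now intersect these open dense sets over a countable dense subset of $X_{V^+}$ and over rational $\epsilon>0$. We obtain a residual set on which $R(A,B)\supseteq Y_{V^+}$. If $\delta:=\delta(G,\cC)$ is infinite, Proposition~\ref{prop:lower} finishes the proof.

\xc{Part 2: The rank modulo $Y_{V^+}$.} Let $\delta<\infty$ and $\Lambda_0:=\Lambda(V^*)$. Call a tuple in $Y^{\Lambda_0}$ \emph{good} if its image under $\pi$ spans a subspace of codimension at most $\delta$ in $\bar Y$. Good tuples form an open set, and so do the pairs whose columns form a good tuple.

By Lemma~\ref{lem:rado} and~\eqref{eq:quotient}, there is a good tuple $(\cC\chi_c)_c$ with $\chi_c\in X_{V(c)}$. Given $Z$ and $\rho$, choose a partition of unity as in Proposition~\ref{prop:perturb}, so fine that $(\cC\chi_c^\psi)_c$ is still good. This tuple belongs to $\prod_cF_c$, so good tuples are dense in that space. Hence $\cO$ contains a good tuple. By openness, some $Z'$ within $\rho$ of $Z$ has a good tuple of columns.

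On the intersection of this open dense set with the residual set of Part~1, $\codim R(A,B)\le\delta$. Proposition~\ref{prop:lower} gives equality, and Lemma~\ref{lem:kalman} gives the last assertion of the theorem.
\end{proof}

\subsection{Reduced graphs}\label{ssec:reduced}
The following is a variant of the edge-removal procedures of~\cite{CG,NCG}.

\begin{Lemma}\label{lem:reduced}
There are a constant pair $(A_0,B_0)$ with entries in $\{0,1\}$, compliant with $G$, and integers $k_0,L\ge1$, such that the numbers $w_{ijk}:=(A_0^kB_0)_{ij}$ satisfy:
\begin{enumerate}
\item For $\alpha_i\in V^*$, $w_{ijk}>0$ if and only if $\alpha_i\in V(j,k)$.
\item For $k\ge k_0$, $w_{i,j,k+L}=w_{ijk}$.
\item For each $\alpha_i\in V^+$, there are $j$ and $k\ge k_0$ with $w_{ijk}>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Every node of $V^+$ has an in-neighbor in $V^+$, and no edge leads from $V^+$ to $V^*$. Let $G^+$ be the subgraph induced by $V^+$. Consider the strong components of $G^+$ that receive no edge from the rest of $G^+$. For each of them, choose a walk to it from a control-node, and call the first node of the component on this walk a \emph{root}. The earlier nodes of that walk lie outside $V^+$. Every node of $G^+$ can be reached in $G^+$ from a root.

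For each $\alpha\in V^+$, choose an in-neighbor $p(\alpha)\in V^+$. If $\alpha$ is not a root, choose it on a shortest path from the set of roots to $\alpha$. Delete all edges of $G^+$ other than the edges from $p(\alpha)$ to $\alpha$. Also delete all edges leaving inaccessible nodes. Give weight $1$ to the remaining edges of $G$. This defines $(A_0,B_0)$, and $w_{ijk}$ counts walks in the remaining graph.

A walk from a control-node to $V^*$ uses no deleted edge, which proves item~1. Listing $V^*$ first, we have
$$
A_0=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}.
$$
Here $A_{11}^n=0$, since $V^*$ contains no accessible cycle. Each row of $A_{22}$, and hence of each of its powers, has a single nonzero entry, equal to $1$. These powers take finitely many values, so they are eventually periodic. For $k\ge n$, the lower left block of $A_0^k$ is $\sum_{l<n}A_{22}^{k-1-l}A_{21}A_{11}^l$. Item~2 follows.

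Finally, iterating $p$ from $\alpha_i\in V^+$ leads into a remaining cycle of which $\alpha_i$ is a successor. The cycle contains a root, because $p$ decreases the distance from the roots at all other nodes. The walk chosen to that root was not affected by the deletions. So $\alpha_i$ is reached by arbitrarily long walks from a control-node, which proves item~3.
\end{proof}

Given continuous scalar functions $\lambda>0$, $g_1,\ldots,g_n>0$, and $h_1,\ldots,h_m$ on $\Sigma$, define
\begin{equation}\label{eq:pair}
D:=\operatorname{diag}(g_i),\qquad A:=\lambda DA_0D^{-1},\qquad B:=DB_0\operatorname{diag}(h_j).
\end{equation}
This pair belongs to $\V(G)$, and
\begin{equation}\label{eq:entries}
(A^kB)_{ij}=w_{ijk}\,\lambda^kg_ih_j.
\end{equation}

\subsection{Construction of a real-analytic pair}\label{ssec:analytic}
The use of irrational powers to separate the nodes, together with Weierstrass approximation along an arithmetic progression of columns, comes from~\cite{CG}. Here the exponents must also separate all monomials in $\theta$ and all Taylor coefficients of the kernel.

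\begin{Lemma}\label{lem:series}
Let $\Gamma\subset\R$ have finitely many elements below any bound. If $\sum_{\gamma\in\Gamma}c_\gamma s^\gamma$ converges absolutely to $0$ for all small $s>0$, then every $c_\gamma$ is zero.
\end{Lemma}

\begin{proof}
Otherwise, divide by the lowest power with a nonzero coefficient and let $s\to0$. Dominated convergence shows that this coefficient vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
After translating $s$, we may assume that $0\in J$ and $S\subset(0,\infty)$. Choose positive numbers $\xi,\gamma_1,\ldots,\gamma_n,\omega_0,\omega_1,\ldots,\omega_d$ which, together with $1$, are linearly independent over $\mathbb{Q}$. Write $\omega=(\omega_1,\ldots,\omega_d)$. In~\eqref{eq:pair}, take
$$
\lambda=s^\xi,\qquad g_i=s^{\gamma_i},\qquad h_j=s^{\omega_0}\exp\Big(\sum_{l=1}^d\theta_ls^{\omega_l}\Big)+p_j(\theta,s),
$$
where the $p_j$ are polynomials. The pair is real-analytic.

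\xc{Part 1: For any choice of the $p_j$, $R(A,B)\supseteq Y_{V^+}$.} Let $\eta\in Y^*$ annihilate all columns. Define signed measures $\nu_i(s)$ on $\Theta$ by
\begin{equation}\label{eq:nu}
\langle\nu_i(s),\varphi\rangle:=\eta\big(K(s)(\varphi e_i)\big),\qquad\varphi\in\C(\Theta,\R).
\end{equation}
They depend real-analytically on $s\in J$ in total variation norm. Fix $j$ and $k\ge k_0$, and put
$$
\Phi(s):=\sum_{i=1}^nw_{ijk}\,s^{\gamma_i}\langle\nu_i(s),h_j(\cdot,s)\rangle.
$$
By~\eqref{eq:entries} and item~2 of Lemma~\ref{lem:reduced},
$$\int_Ss^{\xi(k+lL)}\Phi(s)\,\rd\mu=0\quad\mbox{for all }l\in\N.$$
Polynomials in $s^{\xi L}$ are dense in $\C(S,\R)$, so $\Phi=0$ on $\supp\mu$. This set has an accumulation point in the interval $J\cap(0,\infty)$, on which $\Phi$ is real-analytic. Hence $\Phi$ vanishes on that whole interval.

Expand $\nu_i(s)=\sum_{l\in\N}\nu_{il}s^l$ near $0$. For small $s>0$, we obtain the absolutely convergent expansion
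$$
0=\sum_{i=1}^n\sum_{l\in\N}\sum_{a\in\N^d}\frac{w_{ijk}\langle\nu_{il},\theta^a\rangle}{a!}\,s^{\gamma_i+\omega_0+\omega\cdot a+l}+\Phi_0(s).
$$
The series $\Phi_0$ comes from $p_j$ and has its exponents in $\bigcup_i(\gamma_i+\N)$. By rational independence, the displayed exponents are pairwise distinct, and none occurs in $\Phi_0$. Lemma~\ref{lem:series} gives $w_{ijk}\langle\nu_{il},\theta^a\rangle=0$ for all $i,l,a$.

Polynomials are dense in $\C(\Theta,\R)$. So if $w_{ijk}>0$, all $\nu_{il}$ vanish, and $\nu_i\equiv0$ on $J$. By item~3 of Lemma~\ref{lem:reduced}, this applies to every $\alpha_i\in V^+$ for some choice of $(j,k)$. Thus $\eta$ annihilates $Y_{V^+}$, and the Hahn--Banach theorem proves the claim.

If $V^*=\varnothing$, take all $p_j=0$. The resulting pair does not depend on $K$ or $\mu$, and $R(A,B)=Y_{V_\alpha}$. If the defect is infinite, the same choice works by Proposition~\ref{prop:lower}.

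\xc{Part 2: Choice of the $p_j$ when the defect is finite.} Fix $j$, and let $k$ range over the integers with $(j,k)\in\Lambda(V^*)$. We claim that the linear map
\begin{equation}\label{eq:onto}
p\longmapsto\Big(\pi\cC\sum_{i}w_{ijk}\,s^{\xi k+\gamma_i}\,p\,e_i\Big)_k
\end{equation}
sends the polynomials in $(\theta,s)$ onto $\prod_k\pi Y_{V(j,k)}$. (For the average and measurable pairs, assignability of the core entries is~\cite[Theorem~3.1]{NCG}.)

Let $(\eta_k)_k$, with $\eta_k\in\bar Y^*$, annihilate the range. Define $\nu_i^k(s)$ by~\eqref{eq:nu} with $\eta=\eta_k\pi$. Taking $p=\theta^as^l$ for all $l\in\N$ shows that, for each $a$,
$$
\sum_{i,k}w_{ijk}\,s^{\xi k+\gamma_i}\langle\nu_i^k(s),\theta^a\rangle=0
$$
on $\supp\mu$, and hence on $J\cap(0,\infty)$. The exponents $\xi k+\gamma_i+l$ are pairwise distinct. As in Part~1, $\nu_i^k\equiv0$ whenever $w_{ijk}>0$. By item~1 of Lemma~\ref{lem:reduced}, $\eta_k$ annihilates $\pi Y_{V(j,k)\cap V^*}$, which equals $\pi Y_{V(j,k)}$. This proves the claim.

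The tuple $(\pi C_{(j,k)}(A,B))_k$ is the image of $p_j$ under~\eqref{eq:onto} plus a fixed element of $\prod_k\pi Y_{V(j,k)}$. We can therefore choose $p_1,\ldots,p_m$ so that $\pi C_c(A,B)=\bar y_c$ for all $c\in\Lambda(V^*)$, with $\bar y_c$ as in Lemma~\ref{lem:rado}. Together with Part~1 and Proposition~\ref{prop:lower}, this gives $\codim R(A,B)=\delta(G,\cC)$.
\end{proof}

If $n=m=1$ and $p_1=0$, Part~1 only needs the exponents $\omega\cdot a+l$ to be distinct. We may then take $\xi=1$ and $\gamma_1=\omega_0=0$. The kernels of the conditional and Gaussian local averages are real-analytic on $J=\R$, so the claims of Example~\ref{ex:scalar} follow.

\subsection{Rational pairs with one retained parameter}\label{ssec:one}
\begin{proof}[Proof of item~2 of Theorem~\ref{thm:rational}]
Necessity is contained in Corollary~\ref{cor:nodewise}. Suppose that $V^*=\varnothing$. Our pair will depend only on $\theta$ and the first coordinate of $s$, so we may assume $r=1$. In~\eqref{eq:pair}, take
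$$
\lambda=1+\frac{s^n}{1+\theta s^n},\qquad g_i=(1+s)^{i-1},\qquad h_j=1.
$$
The pair is rational. Let $(\nu_1,\ldots,\nu_n)$ be a vector of signed measures on $[0,1]$ that annihilates all columns. Fix $j$ and $k\ge k_0$, and define measures $\nu'_q$ by the polynomial identity
$$
\sum_{i=1}^nw_{ijk}(1+s)^{i-1}\nu_i=\sum_{q=1}^ns^{q-1}\nu'_q.
$$
By~\eqref{eq:entries} and periodicity, the signed measure $\sum_qs^{q-1}\,\rd\nu'_q(\theta)\,\rd s$ on $\Sigma$ annihilates $\lambda^{k+lL}$ for all $l\in\N$. Since $\lambda\ge1$, the Weierstrass theorem shows that its push-forward under $\lambda$ is zero.

For $0<v<1/2$, the set $\{\lambda\le1+v\}$ is given by $s^n\le v/(1-\theta v)$, and this bound is less than $1$. The set has measure zero for the above signed measure, so
$$
\sum_{q=1}^n\frac{v^{q/n}}{q}\int_0^1(1-\theta v)^{-q/n}\,\rd\nu'_q(\theta)=0.
$$
The binomial series of $(1-\theta v)^{-q/n}$ has positive coefficients, and the exponents $q/n+l$, for $1\le q\le n$ and $l\in\N$, are distinct. By Lemma~\ref{lem:series}, all moments of each $\nu'_q$ vanish, so $\nu'_q=0$. The polynomials $(1+s)^{i-1}$ are linearly independent, so $w_{ijk}\nu_i=0$ for each $i$. By item~3 of Lemma~\ref{lem:reduced}, all $\nu_i$ are zero. Hence $R(A,B)=Y$.
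\end{proof}

\subsection{A differential obstruction for rational pairs}\label{ssec:pde}
The dimension count below follows the theory of holonomic functions~\cite{Lipshitz,Zeilberger}. The device that keeps the operator nonzero after integration is a continuous analogue of one used by Wegschaider~\cite{Wegschaider}.

\begin{Proposition}\label{prop:pde}
Let $\Theta=[0,1]^d$ with $d\ge2$, let $S=[0,1]^r$, and let $(A,B)$ be rational in $s$. Let $f$ be a polynomial in $(\theta,s)$, and put
$$(\cC\chi)(\theta)=\int_S\exp(f(\theta,s))\,\chi(\theta,s)\,\rd s.$$
Then there are a nonempty open set $O\subseteq(0,1)^d$ and a nonzero linear differential operator $\cL$ with smooth coefficients on $O$ that annihilates each component of every column, and of every output reachable from rest.
\end{Proposition}

\begin{proof}
For real $z>\|A\|_\infty$, Cramer's rule gives
$$
F(z,\theta,s):=\exp(f)(zI-A)^{-1}B=\exp(f)\,P/Q.
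$$
Here the $n\times m$ matrix $P$ and the nonvanishing scalar $Q$ are polynomials in $(z,s)$ with coefficients smooth in $\theta$. Let $\Delta$ bound the degrees of $P$, $Q$, and $f$ in $(z,s)$.

\xc{Part 1: A relation that does not involve $z$.} Define commuting operators
$$D_lg:=\partial_{s_l}\big(s_l(1-s_l)g\big),\qquad l=1,\ldots,r.$$
Apply $D_l$ or a $\theta$-derivative to an expression $\exp(f)P'/Q^k$. The result has the same form, with $k+1$ in place of $k$ and with the degree of the numerator raised by at most $2\Delta+1$. So for $a\in\N^d$ and $b\in\N^r$ with $|a|+|b|\le N$,
$$
\partial_\theta^aD^bF=\exp(f)\,P_{ab}/Q^{N+1},\qquad\deg_{(z,s)}P_{ab}\le(N+1)(2\Delta+1).
$$
There are $\binom{N+d+r}{d+r}$ indices $(a,b)$. For fixed $\theta$, the $P_{ab}$ lie in a space of polynomial matrices of dimension $O(N^{r+1})$. Since $d+r>r+1$, we can fix $N$ so that they are linearly dependent for every $\theta$.

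Near a point of $(0,1)^d$ where the rank of this family is largest, the rank is constant and a fixed subfamily is a basis of the span. On such a neighborhood $O$, any other member is a combination of this subfamily with smooth coefficients. We obtain
\begin{equation}\label{eq:relation}
\sum_b\cL_bD^bF=0\quad\mbox{for }\theta\in O,\qquad\cL_b=\sum_ac_{ab}(\theta)\partial_\theta^a,
\end{equation}
where the $c_{ab}$ are smooth and not all $\cL_b$ are zero.

\xc{Part 2: Integration over $S$.} Choose $b^*$ with $\cL:=\cL_{b^*}\neq0$ and $|b^*|$ minimal. Put $v_l:=\log(s_l/(1-s_l))$, so that $s_l(1-s_l)\partial_{s_l}=\partial_{v_l}$. If $\varphi$ is a polynomial in $v$ and $g$ is smooth on $S$, then
$$
\int_S\varphi\,D_lg\,\rd s=-\int_S(\partial_{v_l}\varphi)\,g\,\rd s.
$$
Indeed, powers of logarithms are integrable, and the factor $s_l(1-s_l)$ removes the boundary terms.

Multiply~\eqref{eq:relation} by $v^{b^*}$ and integrate over $S$. If $\cL_b\neq0$ and $b\neq b^*$, then $b_l>b^*_l$ for some $l$, so $\partial_v^bv^{b^*}=0$. Only the term $b=b^*$ remains, and it gives $\cL\int_SF\,\rd s=0$.

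For large $z$, the series $F=\sum_kz^{-k-1}\exp(f)A^kB$ converges uniformly, along with its $\theta$-derivatives of order at most $N$. Comparing coefficients shows that $\cL$ annihilates all columns. The series of $\exp(At)B$ converges in the same sense for bounded $t$, so $\cL$ also annihilates all outputs reachable from rest.
\end{proof}

\begin{proof}[Proof of item~1 of Theorem~\ref{thm:rational}]
Apply Proposition~\ref{prop:pde} with $f=0$. The formal adjoint $\cL^*$ is nonzero, so $\cL^*\varphi\neq0$ for some $\varphi\in\mathrm{C}_c^\infty(O)$. The functional $y\mapsto\int_Oy_1\,\cL^*\varphi\,\rd\theta$ is nonzero and continuous for the $\mathrm{L}^1$ norm. It annihilates every output reachable from rest, so these outputs are not dense.
\end{proof}

The same argument shows that no Gaussian local average of a rational pair is controllable on a box of dimension at least two. After rescaling, let $s$ be the whole parameter, let $\theta$ be the center $\sigma'$, and let $f$ be the Gaussian exponent.

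\section{Conclusions}\label{sec:conclusions}
For compact parameterization spaces and nonatomic measures, structural controllability of any linear integrated output is decided by the finitely many inequalities~\eqref{eq:criterion}. Successors of accessible cycles impose no restriction, and the other nodes are limited by the number of pairs of an input and a walk length that reach them. For kernels real-analytic in a scalar variable of integration, the same criterion holds for real-analytic pairs with any number of Euclidean parameters. For rational pairs on cubes with Lebesgue measure, a controllable conditional average can retain at most one parameter.

In infinite dimensions our results concern approximate controllability, and they give no bound on the size of the input. Genericity is proved only in the uniform topology. Estimating the control cost, and describing the controllable pairs in smoother topologies, remain open.

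\end{document}
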